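# On Estimation of Generic Markov Random Fields from Widely Separated Sites

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single realization of a positive, finite-state Markov random field on $\mathbb Z^d$, with a translation invariant specification of unknown finite range, is observed on a set of sites $S$. It is shown that the basic neighborhood can be consistently estimated for all such fields if and only if $S$ contains arbitrarily large cubes. For generic fields, in contrast, no two nearby sites have to be observed. Suppose that, for some $K$, the set $S$ contains a translate of every finite set whose sites are at least $K$ apart. Then an estimator of the basic neighborhood and the specification is constructed that is strongly consistent for all potentials outside a Lebesgue null set. The sites of $S$ may themselves be at least $K$ apart, with $K$ arbitrarily larger than the range of the interaction. There is even a set with gaps tending to infinity that suffices for almost every potential. Neither stationarity, mixing, nor absence of phase transition is assumed.

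**Key Words:** Markov random field; Gibbs measure; model selection; sampling design; aliasing; generic identifiability

## 1. Introduction

The subject of this paper is the recovery of the interactions of a Markov random field on $\mathbb Z^d$, with values in a finite set $A$, from a *single* realization. Such a field is a Gibbs field of finite range [6]. Its one-point specification gives the conditional distribution at a site given the other sites, and its basic neighborhood is the set of sites that actually enter this conditional distribution.

Ji and Seymour [10] selected the neighborhood from finitely many candidates by penalized pseudo-likelihood. Csiszár and Talata [4] proved strong consistency without a prior bound on the neighborhood, and Talata [18] achieved this in nearly linear time with the optimal likelihood ratio estimator. Neighborhoods that vary with the configuration were treated in [13]. All these methods count blocks formed by a site together with its whole hypothetical neighborhood. Accordingly, the sample regions in [4, 18] may have any shape, but most of their sites must be centers of large, fully observed cubes.

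We ask which sites really have to be observed. When measurements are farther apart than the range of the interaction, no two interacting sites are ever seen together, and the pseudo-likelihood of the field cannot be formed. The observed field is in general not Markov, and on a sublattice it need not even be Gibbsian [5]. The partial observation method of [12] uses independent samples and selects a neighborhood among the observed sites. Maximum likelihood for degraded data [3] can recover the parameters only if the distribution of the data determines them, which is the question here.

For second-order processes, Shapiro and Silverman [16] showed that random sampling times can remove aliasing, while a minimum spacing between the samples rules this out for the class of all spectra [17]. For a first-order Markov chain with an invertible transition matrix $P$, a minimum spacing $K$ is harmless, since $P=P^{K+1}(P^K)^{-1}$. For $d\ge2$, however, the transition operator is infinite-dimensional and acts between whole hyperplanes, and these are never observed. We are not aware of an earlier general identifiability result for widely separated sites in this case.

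In this paper two answers are given. To handle *every* Markov random field, it is necessary and sufficient to observe arbitrarily large cubes (Theorem 1). For *almost every* potential, it suffices that for some $K$ the observed set contain a translate of every finite set whose sites are at least $K$ apart (Theorems 2 and 3). A random hard-core sample with arbitrarily large exclusion distance has this property. On such a sample the specification is estimated at the parametric rate, up to a logarithmic factor. The result also covers almost every pair potential, and the Ising model at every rational coupling. As in [4, 18], the distribution may be any Gibbs distribution of the specification.

The proof shows that, for a generic potential, the value at a site can be replaced *exactly*, inside conditional expectations, by a function of distant and widely separated sites. This follows from a rank condition, so it suffices to verify it at one parameter value, as is usual in generic identifiability [1]. We verify it for Besag's auto-model [2] with an imaginary coupling. There the weights are those of a graph state [8], and the condition becomes a linear problem over finite fields. That problem is solved by a multiscale argument based on the Frobenius identity, familiar from Ledrappier's example [11]. The rank condition, and its use in comparing two models, are in the spirit of injectivity of tensor networks [15].

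## 2. Markov Random Fields and the Main Results

Let $A=\{0,\dots,m-1\}$, $m\ge2$. Distances in $\mathbb Z^d$ refer to the maximum norm, and $\Delta_r=\{i:\|i\|\le r\}$. A function of $x\in A^{\mathbb Z^d}$ is a *function on* $U$ if it depends only on $x(U)$. It is *local* if $U$ can be taken finite. Its supremum norm is $\|f\|$, its translates are $f^i(x)=f(x(i+\cdot))$, and its integral with respect to $\nu$ is $\nu(f)$. For a block $h\in A^U$, the indicator of $x(U)=h$ is $1_h$.

**Definition 1.** *A random field $X$ with distribution $Q$ is a* Markov random field *if there is a strictly positive local function $q$ such that*
$$\Pr\{X(i)=x(i)\mid X(j)=x(j),\,j\ne i\}=q^i(x),\qquad i\in\mathbb Z^d .$$
*Then $q$ is the one-point* specification, *and $Q$ is a* Gibbs distribution *of $q$. The set $\Gamma_0$ of sites $i\neq0$ on which $q$ depends is the* basic neighborhood.

We also write $q(a|g)$ for the value of $q$ when $x(0)=a$ and the surrounding block is $g$. The minimum of $q$ is $q_{\min}$, and $r(q)$ is the least $r$ with $\Gamma_0\subseteq\Delta_r$.

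Below, $\Gamma$ always denotes a finite set with $\Gamma=-\Gamma$ and $0\notin\Gamma$. A *clique* is a set in which any two distinct sites differ by an element of $\Gamma$. Let $\mathcal H_\Gamma$ be the finite-dimensional space of *potentials* spanned by the functions on cliques containing $0$. A potential $\varphi$ defines a specification $q_\varphi$ by
$$\frac{q_\varphi(x')}{q_\varphi(x)}=\exp H_\varphi(x',x),\qquad H_\varphi(x',x)=\sum_j\big(\varphi^j(x')-\varphi^j(x)\big),$$
for $x,x'$ differing only at $0$. The following facts are standard, see [6] and [4, Lemma 2.1].

**Lemma 1.** *The basic neighborhood is symmetric, and the specifications with $\Gamma_0\subseteq\Gamma$ are exactly the $q_\varphi$, $\varphi\in\mathcal H_\Gamma$. For finite $V$, the conditional distribution of $X(V)$ given the other sites is determined by $q$ and depends only on the values in $(V+\Gamma_0)\setminus V$. It is a product over parts of $V$ that are more than $r(q)$ apart. The corresponding conditional expectation operators $\gamma_V$ satisfy $\gamma_W\gamma_V=\gamma_W$ for $V\subseteq W$.*

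We write $\gamma_i=\gamma_{\{i\}}$, and $\gamma'_V$ for the operators of a specification $q'$. Let $\mathcal Q_\Gamma$ be the set of specifications with $\Gamma_0=\Gamma$, with the metric $\|q-q'\|$. Through the logarithms of the ratios above, it is homeomorphic to an open subset of a Euclidean space.

A probability measure $\nu$ is a *$q$-distribution in* a finite set $B$ if $\nu(\gamma_Bf)=\nu(f)$ for all local $f$. In that case
$$\nu(1_h)\ge q_{\min}^{|U|},\qquad h\in A^U,\ U\subseteq B. \tag{1}$$

The $n$th sample is $X(\Lambda_n)$, where $\Lambda_1\subseteq\Lambda_2\subseteq\cdots$ are known finite sets with union $S$.

**Definition 2.** *A set is* $K$-separated *if its distinct sites are at distance at least $K$. A set is* $K$-thick *if it contains a translate of every finite $K$-separated set.*

Thus a set is $1$-thick exactly when it contains arbitrarily large cubes. A $K$-thick set contains infinitely many translates of each finite $K$-separated set, because a union of distant translates is again $K$-separated.

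An example is the lattice version of Matérn's hard-core sample [14]. With independent fair bits $\xi_j$, put
$$S_K=\{j:\ \xi_j=1,\ \xi_{j'}=0\text{ whenever }0<\|j'-j\|<K\}. \tag{2}$$
This set is $K$-separated. By the ergodic theorem, almost surely every finite $K$-separated set occurs in it with positive frequency, so it is also $K$-thick.

**Theorem 1.** *If $S$ is $1$-thick, there is an estimator that, for every Markov random field, equals $\Gamma_0$ for all large $n$ with probability $1$. If $S$ is not $1$-thick, then for every Markov random field there is another one with a different basic neighborhood and the same distribution on $S$.*

*Proof.* The two assertions are proved in Sections 5 and 6. □

We next describe the fields that can be recovered from separated sites. Let $\bar\Gamma$ be the convex hull of $\Gamma\cup\{0\}$ in $\mathbb R^d$. For a vertex $v\in\Gamma$ of $\bar\Gamma$ and an integer $L\ge1$, put
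$$\Theta=\Theta_{v,L}=\mathbb Z^d\cap L(\bar\Gamma-v),\qquad \Theta^\circ=\{i\in\Theta:\ i+\Gamma\subseteq\Theta\}.$$
The origin is a corner of $\Theta$. It is not in $\Theta^\circ$, since $v\notin\Theta$.

**Definition 3.** *A* $K$-probe *of $q\in\mathcal Q_\Gamma$ at $v$ consists of a region $\Theta=\Theta_{v,L}$ and a set $\Xi\subseteq\Theta\setminus\{0\}$ such that*

(i) *$\Xi\cup\{0\}$ is $K$-separated;*

(ii) *if a signed measure $\nu$ on $A^\Theta$ has zero marginal on $\Xi$, and $\nu(\gamma_if)=\nu(f)$ for all $i\in\Theta^\circ$ and all functions $f$ on $\Theta$, then $\nu=0$.*

*The specification is* transparent *if it has a $K$-probe for every $K$ at every vertex $v\in\Gamma$ of $\bar\Gamma$.*

For $\Gamma=\emptyset$ the condition is void. Define the auto-model potential and, when $m=2$, the Ising potential by
$$\varphi_\Gamma^{\rm auto}(x)=\frac12\sum_{w\in\Gamma}x(0)x(w),\qquad \varphi_\Gamma^{\rm Ising}(x)=\frac12\sum_{w\in\Gamma}1\{x(0)\ne x(w)\}.$$

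**Theorem 2.** *Let $\varphi^*$ be either of these potentials, and let $\mathcal V$ be a linear subspace of $\mathcal H_\Gamma$ containing $\varphi^*$. For Lebesgue almost every $\varphi\in\mathcal V$, the specification $q_\varphi$ belongs to $\mathcal Q_\Gamma$ and is transparent. Moreover, $q_{\beta\varphi^*}$ is transparent whenever $e^\beta$ is transcendental, in particular for every rational $\beta\ne0$.*

*Proof.* See Section 3. □

One may take for $\mathcal V$ the whole of $\mathcal H_\Gamma$, or the space of pair potentials.

To define the estimator, fix $K$. For each $k\ge1$, take one translate of $\Delta_k$ for each $K$-separated subset of $\Delta_k$, with these cubes at least $K$ apart. Let $B_k$ be the union of the cubes, and let $E_k$ be the union of the correspondingly translated subsets. Then $E_k$ is $K$-separated.

Let $\mathcal P_k(q)$ be the convex set of the $E_k$-marginals of all $q$-distributions in $B_k$, and put
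$$\delta_k(q,q')=\operatorname{dist}\big(\mathcal P_k(q),\mathcal P_k(q')\big),$$
where dist is the $\ell^1$ distance.

For each $k$, form a list of translations $t$ with $E_k+t\subseteq\Lambda_n$ such that the sets $B_k+t$ are more than $k$ apart. The list is extended to a maximal one each time $n$ increases. Let $N_{n,k}$ be its length, and let $\hat p_{n,k}$ be the empirical distribution on $A^{E_k}$ of the blocks $X(E_k+t)$. With $M_k=m^{|E_k|}$, put
$$\tau_k(N)=M_k\sqrt{\log(kNM_k)/N}.$$

**Definition 4.** *A specification $q$* fits *the $n$th sample if*
$$\operatorname{dist}\big(\hat p_{n,k},\mathcal P_k(q)\big)\le\tau_k(N_{n,k})\quad\text{for all }k\ge r(q)\text{ with }N_{n,k}\ge1 .$$
*Let $\mathcal K_1,\mathcal K_2,\dots$ be given compact sets, each contained in some $\mathcal Q_\Gamma$. The* first fit estimator *$\hat q_n$ is a fitting member of the first $\mathcal K_l$ that has one (and is arbitrary if none has). Its basic neighborhood is $\hat\Gamma_n$.*

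**Theorem 3.** *For every $K$ there is a sequence $(\mathcal K_l)$, depending only on $d$, $m$ and $K$, with the following property. Let $S$ be $K$-thick, let $q$ be transparent, and let $Q$ be any Gibbs distribution of $q$. Then, with probability $1$,*
$$\hat\Gamma_n=\Gamma_0\ \text{ for all large }n,\qquad \|\hat q_n-q\|\to0 .$$
*Suppose in addition that every finite $K$-separated set $E$ has at least $c_E|\Lambda_n|$ translates in $\Lambda_n$ for large $n$, where $c_E>0$. Then, with probability $1$,*
$$\|\hat q_n-q\|=O\Big(\sqrt{\log|\Lambda_n|/|\Lambda_n|}\Big).$$

*Proof.* See Section 5. □

Both conditions on the sample regions hold for $\Lambda_n=S_K\cap\Delta_n$, for almost every realization of (2). Theorem 3 rests on the following inequality.

**Theorem 4.** *Fix $K$. Every transparent $q_0\in\mathcal Q_\Gamma$ has a compact neighborhood $\mathcal N$ in $\mathcal Q_\Gamma$ with the following property. For every $\Gamma'$ and every transparent $q_0'\in\mathcal Q_{\Gamma'}$, there are a neighborhood $\mathcal N'$ of $q_0'$ in $\mathcal Q_{\Gamma'}$ and constants $c>0$, $k_0$ such that*
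$$\delta_k(q,q')\ge c\,\|q-q'\|,\qquad q\in\mathcal N,\ q'\in\mathcal N',\ k\ge k_0 .$$

*Proof.* See Section 4. □

**Corollary 1.** *Suppose that, for some $K$, two Markov random fields with transparent specifications have the same marginals on all finite $K$-separated sets. Then they have the same distribution.*

*Proof.* All $\delta_k$ vanish, so the specifications agree by Theorem 4. If $\Gamma_0=\emptyset$, the Gibbs distribution is unique. Otherwise, Lemma 3 below with $C=\emptyset$ expresses each block probability as the expectation of a function on a $K$-separated set, and this function is the same for both fields. □

**Corollary 2.** *There is a set $S$ in which, for each $K$, only finitely many pairs of distinct sites are closer than $K$, and which admits estimators with the following property. For every $\Gamma$, almost every $\varphi\in\mathcal H_\Gamma$ and every Gibbs distribution of $q_\varphi$, with probability $1$ the estimated basic neighborhood is eventually correct and the estimated specification converges to $q_\varphi$.*

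*Proof.* See Section 5. □

*Remark 1.* Regular subsampling cannot replace a $K$-thick set in Theorem 3. Let $s\ge2$ and $w=(1,0,\dots,0)$. Take independent symmetric binary Markov chains with basic neighborhood $\{\pm w\}$ and neighbor correlation $\rho$. On $s\mathbb Z^d$ they have the same distribution as such chains with basic neighborhood $\{\pm sw\}$ and neighbor correlation $\rho^s$. By Theorem 2, both fields are transparent when $\rho$ is transcendental.

*Remark 2.* No practical bounds on $c$ and $k_0$ are obtained, so the required samples may be very large. No bound on computational complexity is claimed. Also, $K$-thickness is only shown to be sufficient. A characterization of the sets that suffice for almost every potential is left open.

## 3. Transparency of Generic Specifications

Let $e_j$ be the unit vectors of the group $\mathbb Z_m^\Theta$, and put $\sigma_i=\sum_{w\in\Gamma}e_{i+w}$ for $i\in\Theta^\circ$.

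**Lemma 2.** *Let $v\in\Gamma$ be a vertex of $\bar\Gamma$, and let $K\ge1$. For all large $L$ there is a set $\Xi\subseteq\Theta_{v,L}\setminus\{0\}$ such that $\Xi\cup\{0\}$ is $K$-separated and the vectors $e_j$, $j\in\Xi$, and $\sigma_i$, $i\in\Theta^\circ$, generate $\mathbb Z_m^\Theta$.*

*Proof.* Translate by $Lv$, so that $\Theta=\mathbb Z^d\cap L\bar\Gamma$ and the distinguished corner is $Lv$. Take the random set $\Xi=S_K\cap\Theta$, with $S_K$ as in (2). The bits $\xi_j$ vanish on $Lv+\Delta_K$ with a positive probability independent of $L$, and then the separation requirement holds. It remains to show that the vectors generate the group with probability tending to $1$.

If they do not, the quotient group has a nonzero homomorphism to $\mathbb F_p$ for some prime $p$ dividing $m$. That is, there is a nonzero function $u:\Theta\to\mathbb F_p$ with
$$u=0\ \text{ on }\Xi,\qquad \sum_{w\in\Gamma}u(i+w)=0\quad(i\in\Theta^\circ). \tag{3}$$
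We fix $p$ and show that the probability of this tends to $0$.

*The relation holds at large scales.* Let $P(z)=\sum_{w\in\Gamma}z^w$, a Laurent polynomial over $\mathbb F_p$. By (3), the linear map $z^j\mapsto u(j)$ annihilates $z^iP$ for all $i\in\mathbb Z^d\cap(L-1)\bar\Gamma$.

Let $s\le L$ be a power of $p$, and let $y\in\mathbb Z^d\cap(L-s)\bar\Gamma$. The exponents of $z^yP^{s-1}$ lie in $(L-1)\bar\Gamma$, so the map annihilates $z^yP^s$. Since $P^s=\sum_wz^{sw}$ over $\mathbb F_p$, this says that $\sum_wu(y+sw)=0$.

For $j\in\Theta$, Carathéodory's theorem represents $j/L$ as a convex combination of elements of $\Gamma$ in which some element $w_j$ has weight at least $1/(d+1)$. Hence $j-sw_j\in(L-s)\bar\Gamma$ when $s\le L/(d+1)$. For every such power $s$ of $p$,
$$u(j)=-\sum_{w\in\Gamma\setminus\{w_j\}}u\big(j+s(w-w_j)\big), \tag{4}$$
and all sites in (4) belong to $\Theta$.

*The zeros spread to every site.* Let $\Gamma\subseteq\Delta_r$, and let $b\ge\max\{2K,4r+1\}$ be a power of $p$. Call $j$ *known at level* $0$ if $j\in\Xi$. As long as $b^{k+1}\le L/(d+1)$, call $j$ known at level $k+1$ if either $j$ is known at level $k$, or all sites on the right of (4), with $s=b^{k+1}$, are known at level $k$. Every solution of (3) vanishes at all known sites.

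By induction, whether $j$ is known at level $k$ depends only on the bits at distance less than $b^{k+1}/2$ from $j$. Indeed, this is true for $k=0$, and $b^{k+1}/2+2rb^{k+1}\le b^{k+2}/2$.

The $|\Gamma|$ sites in (4) with $s=b^{k+1}$ are at least $b^{k+1}$ apart, so their level $k$ events are independent. Therefore the probability that a given site is not known at level $k$ is at most $\eta_k$, where
$$\eta_0=1-2^{-(2K-1)^d},\qquad \eta_{k+1}=\eta_k\big(1-(1-\eta_k)^{|\Gamma|-1}\big).$$
The ratios $\eta_{k+1}/\eta_k$ are less than $1$ and decreasing, so $\eta_k\to0$. They are also at most $|\Gamma|\eta_k$, so $\eta_k$ decays faster than any exponential.

Levels up to $k_L=\lfloor\log_b(L/(d+1))\rfloor$ are available. The probability that (3) has a nonzero solution is thus at most $(2rL+1)^d\eta_{k_L}$, which tends to $0$. □

*Proof of Theorem 2.* We may assume $\Gamma\neq\emptyset$. For $w\in\Gamma$, the condition that $q_\varphi$ not depend on the site $w$ is linear in $\varphi$, and it fails for $\varphi^*$. So $q_\varphi\in\mathcal Q_\Gamma$ outside finitely many proper subspaces of $\mathcal V$.

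Fix $v$ and $K$, and take $\Theta,\Xi$ from Lemma 2. Condition (ii) of Definition 3 says that the following linear system for $\nu=(\nu(x))_{x\in A^\Theta}$ has only the zero solution:
$$\begin{aligned}&\nu(x')=e^{H_\varphi(x',x)}\nu(x)&&\text{if }x,x'\text{ differ only at one site of }\Theta^\circ,\\ &\textstyle\sum_{x:\,x(\Xi)=h}\nu(x)=0&&\text{for }h\in A^\Xi .\end{aligned} \tag{5}$$
For such $x,x'$, the quantity $H_\varphi(x',x)$ involves only sites of $\Theta$ and is linear in $\varphi$. Hence the coefficients of (5) are entire functions on the complexification of $\mathcal V$.

Put $\omega=e^{2\pi\sqrt{-1}/m}$ and identify $A$ with $\mathbb Z_m$. Consider $\varphi=\beta^*\varphi^*$, where $\beta^*=2\pi\sqrt{-1}/m$ for the auto-model and $\beta^*=\pi\sqrt{-1}/2$ for the Ising model. In both cases the first line of (5) gives
$$\nu(x+e_i)=\omega^{\kappa+\langle\sigma_i,x\rangle}\nu(x),\qquad i\in\Theta^\circ . \tag{6}$$
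For the auto-model this is immediate, with $\kappa=0$. For the Ising model, a flip at $i$ has $H_{\varphi^*}=|\Gamma|-2J$, where $J$ is the number of neighbors that disagree with $x(i)$. Since $|\Gamma|$ is even, $J\equiv\langle\sigma_i,x\rangle\pmod 2$, and (6) holds with $\kappa=|\Gamma|/2$.

Let $\nu$ be a complex solution of (5) at this parameter, and let $\hat\nu(y)=\sum_x\nu(x)\omega^{\langle y,x\rangle}$ for $y\in\mathbb Z_m^\Theta$. By (6),
$$\omega^{-y(i)}\hat\nu(y)=\omega^\kappa\,\hat\nu(y+\sigma_i),$$
so the zero set of $\hat\nu$ is invariant under the addition of each $\sigma_i$. By the second line of (5), it contains all $y$ supported on $\Xi$. Lemma 2 yields $\hat\nu=0$, and hence $\nu=0$.

Consequently some maximal minor of (5) is nonzero at $\beta^*\varphi^*$. This minor is a nonzero entire function, so its real zeros form a null set in $\mathcal V$. The union of these null sets over the countably many pairs $(v,K)$ is null, which proves the first assertion.

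On the line $\varphi=\beta\varphi^*$, each chosen minor is a nonzero Laurent polynomial in $e^\beta$ with integer coefficients. It cannot vanish when $e^\beta$ is transcendental. This includes all rational $\beta\ne0$, because $e$ is transcendental. □

## 4. Separation of Specifications

Let $(\Theta,\Xi)$ be a probe of $q$. By duality, condition (ii) says that every function on $\Theta$ can be written as
$$F+\sum_{i\in\Theta^\circ}(f_i-\gamma_if_i),$$
where $F$ is a function on $\Xi$ and the $f_i$ are functions on $\Theta$. Apply this to $1\{x(0)=a\}$, and then apply $\gamma_{\Theta\setminus\{0\}}$, which annihilates the sum. We obtain a function $F_a$ on $\Xi$ with
$$\gamma_{\Theta\setminus\{0\}}F_a=1\{x(0)=a\}. \tag{7}$$
The surjective linear map just used depends continuously on $q$. Therefore the same pair is a probe throughout a compact neighborhood of $q$ in $\mathcal Q_\Gamma$, and there the $F_a$ can be chosen uniformly bounded.

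The next lemma replaces a whole block by a function of separated sites, leaving a given convex region undisturbed. A finite set $C\subset\mathbb Z^d$ is called *convex* if it contains all lattice points of its convex hull.

**Lemma 3.** *Let $q_0\in\mathcal Q_\Gamma$ be transparent and $K\ge1$. Let $C\subseteq D$ be finite sets, with $C$ convex or empty, and with $D=C$ if $\Gamma=\emptyset$. Then there are a compact neighborhood $\mathcal N$ of $q_0$, a finite $K$-separated set $E$ at distance at least $K$ from $D$, and a cube $W\supseteq D\cup E$ with the following property. For $q\in\mathcal N$ and $h\in A^{D\setminus C}$ there is a function $G_h$ on $E$, bounded uniformly in $q$, such that*
$$\gamma_W(fG_h)=\gamma_W(f1_h)\quad\text{for every function }f\text{ on }C. \tag{8}$$

*Proof.* If $D=C$, take $E=\emptyset$ and $G_h=1$. Otherwise, enumerate $D\setminus C$ as $j_1,\dots,j_s$ so that $j_l$ lies outside the convex hull of $D_{l-1}=C\cup\{j_1,\dots,j_{l-1}\}$. Such an order is obtained backwards, by repeatedly removing a vertex of the current convex hull that is not in $C$. Since $C$ is convex, such a vertex exists until only $C$ remains.

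Choose a linear functional $\lambda_l$ that is strictly larger on $D_{l-1}$ than at $j_l$, and a vertex $v_l$ of $\bar\Gamma$ maximizing $\lambda_l$. Then $\lambda_l\le0$ on $\bar\Gamma-v_l$. Hence $j_l+\Theta_{v_l,L}$ is disjoint from $D_{l-1}$ for every $L$.

For $l=1,\dots,s$ in turn, choose a $K_l$-probe of $q_0$ at $v_l$, and let $(\Theta_l,\Xi_l)$ be its translate by $j_l$. Take $K_l\ge K$ so large that $\Xi_l$ is at distance at least $K$ from $D\cup\Theta_1\cup\dots\cup\Theta_{l-1}$. Put $E=\bigcup_l\Xi_l$, and let $W$ be a cube containing $D$ and all $\Theta_l$. Let $\mathcal N$ be a compact neighborhood on which these finitely many probes persist, with uniformly bounded functions (7).

Write $V_l=\Theta_l\setminus\{j_l\}$ and $I_l=1\{x(j_l)=h(j_l)\}$. By (7) there is a function $F_l$ on $\Xi_l$ with $\gamma_{V_l}(F_l-I_l)=0$. Set $G_h=\prod_lF_l$. Then
$$fG_h-f1_h=\sum_{l=1}^sY_l\,(F_l-I_l),\qquad Y_l=f\prod_{l'<l}I_{l'}\prod_{l'>l}F_{l'} .$$
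By construction, $Y_l$ does not depend on the sites of $\Theta_l$. So for *any* specification $q'$,
$$\big\|\gamma'_W(fG_h-f1_h)\big\|\le\sum_{l=1}^s\|Y_l\|\,\big\|\gamma'_{V_l}(F_l-I_l)\big\| . \tag{9}$$
For $q'=q$ the right-hand side is zero. □

*Proof of Theorem 4.* Put $U=\mathbb Z^d\cap\bar\Gamma$. If $\Gamma\ne\emptyset$, apply Lemma 3 to $q_0$ with $C=\emptyset$ and $D=U$. This gives $\mathcal N$, $E$, $W$ and functions $G_h$, $h\in A^U$. If $\Gamma=\emptyset$, take $E=W=U=\{0\}$, $G_h=1_h$, and any compact neighborhood $\mathcal N$. These choices do not involve $q_0'$.

Below, Lemma 3 is applied finitely many times to $q_0'$, and $\mathcal N'$ is the intersection of the resulting neighborhoods. Throughout, $q\in\mathcal N$, $q'\in\mathcal N'$, and $k$ is so large that $\Delta_k$ contains all the regions that occur. Write $\delta=\delta_k(q,q')$. The constants in $O(\cdot)$ do not depend on $q$, $q'$ or $k$.

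We use the following consequence of translation invariance and the construction of $E_k$ and $B_k$. Let $T$ be a function on a $K$-separated subset of $\Delta_k$. Suppose that $\nu(T)=0$ for all $q$-distributions $\nu$ in $\Delta_k$, and $|\nu'(T)|\ge\alpha$ for all $q'$-distributions $\nu'$ in $\Delta_k$. Then
$$\alpha\le\|T\|\,\delta . \tag{10}$$

*Step 1: identities on separated sets pass from $q$ to $q'$.* Let $C$ be convex and $V\subseteq C$. Let $E^*\subseteq C$ be a $K$-separated set containing $C\setminus V$. We claim that, for functions $f$ on $E^*$,
$$\gamma_Vf=0\quad\Longrightarrow\quad\|\gamma'_Vf\|=O(\|f\|\,\delta). \tag{11}$$

Put $D=C\cup(C+\Gamma')$. The function $\gamma'_Vf$ depends only on the blocks $b=x(C\setminus V)$ and $h=x(D\setminus C)$. Lemma 3, applied to $q_0'$, $C$ and $D$, gives functions $G'_h$ on a set $E'$. The function
$$T=f\,1_b\,G'_h$$
is a function on the $K$-separated set $E^*\cup E'$.

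Since $1_bG'_h$ does not depend on the sites of $V$, we have $\gamma_VT=0$. Hence $\nu(T)=0$ for every $q$-distribution in $\Delta_k$. For a $q'$-distribution in $\Delta_k$, (8) gives
$$\nu'(T)=\nu'(f1_b1_h)=(\gamma'_Vf)(b,h)\;\nu'(1_b1_h).$$
Now (1) and (10) prove (11).

*Step 2: the functions $G_h$ nearly work for $q'$.* Suppose $\Gamma\ne\emptyset$, and use the notation of the construction of $G_h$. Apply (11) with
$$f=F_l-I_l,\qquad C=\Theta_l,\qquad V=V_l,\qquad E^*=\Xi_l\cup\{j_l\}.$$
This gives $\|\gamma'_{V_l}(F_l-I_l)\|=O(\delta)$ for each $l$. By (9),
$$\|\gamma'_W(G_h-1_h)\|=O(\delta),\qquad h\in A^U. \tag{12}$$
For $\Gamma=\emptyset$ this is trivial.

*Step 3: transfer of the equation defining $q$.* Fix $a\in A$ and $g\in A^{U\setminus\{0\}}$, and put
$$R=1_g\,\big(1\{x(0)=a\}-q(a|g)\big),\qquad G=\sum_{h\in A^U}R(h)\,G_h .$$
Since $\gamma_0R=0$, we have $\gamma_WG=\gamma_WR=0$. Apply (11) with $f=G$, $C=V=W$ and $E^*=E$, to obtain $\|\gamma'_WG\|=O(\delta)$. Together with (12), this gives
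$$\|\gamma'_WR\|=O(\delta). \tag{13}$$

*Step 4: conditioning on the remaining neighbors.* Apply Lemma 3 to $q_0'$ with $C=U$ and $D=U\cup\Gamma'$. Choose the separation so large that the resulting functions $G''_h$, $h\in A^{\Gamma'\setminus U}$, do not depend on the sites of $W$. For a Gibbs distribution $Q'$ of $q'$, (8) and (13) give
$$Q'(R1_h)=Q'(RG''_h)=Q'\big(G''_h\,\gamma'_WR\big)=O(\delta).$$
The left-hand side equals $Q'(1_g1_h)\,\big(q'(a|g\cup h)-q(a|g)\big)$. By (1), the first factor is bounded away from zero. As $a$, $g$ and $h$ are arbitrary, $\|q-q'\|=O(\delta)$. □

## 5. Consistency of the Estimator

We use Besag's coding idea [2]. Let $q$ be the true specification, and take $N$ translates of $B_k$ that are more than $r(q)$ apart. Given the values outside their union, the blocks on the corresponding translates of $E_k$ are independent, and their distributions lie in the convex set $\mathcal P_k(q)$. Apply Hoeffding's inequality [9] to each of the $M_k$ coordinates of their empirical distribution $\hat p$. This yields
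$$\Pr\{\operatorname{dist}(\hat p,\mathcal P_k(q))>\tau\}\le2M_k\exp(-2N\tau^2/M_k^2). \tag{14}$$

**Lemma 4.** *Let $S$ be $K$-thick, and let the true specification $q$ belong to some $\mathcal K_l$. Suppose that for every $l$ there is $c_l>0$ such that, for all large $k$,*
$$\delta_k(\tilde q,q)\ge c_l\|\tilde q-q\|,\qquad\tilde q\in\mathcal K_l . \tag{15}$$
*Then the conclusions of Theorem 3 hold.*

*Proof.* For $\tau=\tau_k(N)$, the bound (14) is at most $(kN)^{-2}$. By the Borel–Cantelli lemma, almost surely there are only finitely many pairs $(k,N)$ with $k\ge r(q)$ for which the first $N$ listed blocks give a distance exceeding $\tau_k(N)$. Since $S$ is $K$-thick, $N_{n,k}\to\infty$ for each $k$. Hence $q$ fits the sample for all large $n$.

Let $q\in\mathcal K_{l^*}$. Then eventually $\hat q_n\in\mathcal K_1\cup\dots\cup\mathcal K_{l^*}$. Fix $k$ larger than the radii of all members of these sets, and so large that (15) holds for all $l\le l^*$. As both $q$ and $\hat q_n$ fit,
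$$\Big(\min_{l\le l^*}c_l\Big)\|\hat q_n-q\|\le\delta_k(\hat q_n,q)\le2\tau_k(N_{n,k})\to0 .$$
Each $\mathcal K_l$ whose basic neighborhood differs from $\Gamma_0$ is compact and does not contain $q$. So it has positive distance from $q$, and eventually $\hat\Gamma_n=\Gamma_0$.

Finally, each listed translate of $E_k$ excludes only a bounded number of others. Under the additional assumption of Theorem 3, $N_{n,k}$ is therefore of order $|\Lambda_n|$, which gives the rate. □

*Proof of Theorem 3.* There are countably many sets $\mathcal Q_\Gamma$, and each is second countable. Hence countably many of the neighborhoods $\mathcal N$ of Theorem 4 cover all transparent specifications. Take these as the sets $\mathcal K_l$. Theorem 4, with the true specification in the role of $q_0'$, gives (15). □

*Proof of the first assertion of Theorem 1.* Take $K=1$, and let the sets $\mathcal K_l$ cover all the $\mathcal Q_\Gamma$. For $\tilde q\in\mathcal K_l\subseteq\mathcal Q_\Gamma$, apply (10) to the pair $(\tilde q,q)$ and the functions
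$$T=1_g\big(1\{x(0)=a\}-\tilde q(a|g)\big),\qquad g\in A^{\Gamma\cup\Gamma_0}.$$
With (1), this proves (15) with $c_l=q_{\min}^{|\Gamma\cup\Gamma_0|}$. □

*Proof of Corollary 2.* By Theorem 2 and the inner regularity of Lebesgue measure, there are classes $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$ of transparent specifications with two properties. Each is a finite union of compact subsets of sets $\mathcal Q_\Gamma$, and their union contains $q_\varphi$ for every $\Gamma$ and almost every $\varphi\in\mathcal H_\Gamma$.

Fix $s$ and apply Theorem 4 with $K=s$. Cover $\mathcal C_s$ by finitely many neighborhoods $\mathcal N$, and for each of these cover it by finitely many neighborhoods $\mathcal N'$. We obtain $k$ and $c>0$ such that $\delta_k(q,q')\ge c\|q-q'\|$ on $\mathcal C_s\times\mathcal C_s$, where $E_k$ is $s$-separated. Choose $0<\varepsilon_s\le1/s$ smaller than the distance between any two members of $\mathcal C_s$ with different basic neighborhoods.

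The $s$th group of sites consists of $N$ translates of $E_k$, with $N$ so large that the bound (14) for $\tau=c\varepsilon_s/2$ is at most $2^{-s}$. Place the corresponding translates of $B_k$ so that their distances from one another and from the earlier groups exceed $s$ and all radii in $\mathcal C_s$. The union $S$ of all groups has the required gaps.

From the $s$th group, select any $\tilde q_s\in\mathcal C_s$ with $\operatorname{dist}(\hat p,\mathcal P_k(\tilde q_s))\le c\varepsilon_s/2$, and choose arbitrarily if there is none. If $q\in\mathcal C_s$, then with probability at least $1-2^{-s}$ the true specification qualifies. In that case $\|\tilde q_s-q\|\le\varepsilon_s$, and the basic neighborhoods agree. Use $\tilde q_s$ for the last fully observed group, and apply the Borel–Cantelli lemma. □

## 6. Sample Regions without Large Cubes

The construction uses markers, as in symbolic dynamics [7].

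*Proof of the second assertion of Theorem 1.* Suppose that $S$ contains no translate of $\Delta_\ell$. Let $Q$ be a Gibbs distribution of $q$, and fix an integer $b\ge\max\{3\ell+3,\ \ell+r(q)\}$. The *marker* $z$ is the block on $\Delta_b\setminus\Delta_\ell$ that equals $1$ where $\|i\|=\ell+1$ and $0$ elsewhere.

Markers cannot occur at both $0$ and $t$ if $0<\|t\|\le b+\ell$. To see this, we find a site $i$ with $\|i\|=\ell+1$ and $\ell+2\le\|i-t\|\le b$.

- If $\|t\|+\ell+1\le b$, take a site of $\Delta_{\ell+1}$ farthest from $t$. Its distance from $t$ is $\|t\|+\ell+1$.
- Otherwise $\|t\|\ge2\ell+3$. Take a site of $\Delta_{\ell+1}$ nearest to $t$. Its distance from $t$ is $\|t\|-\ell-1$.

Let $\pi$ be the conditional distribution of $X(\Delta_\ell)$ given the marker, and define
$$\psi(x)=\frac{\varepsilon\,1_z(x)}{\pi(x(\Delta_\ell))}\prod_{i\in\Delta_\ell}\big(1\{x(i)=0\}-1\{x(i)=1\}\big),$$
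with $\varepsilon>0$ so small that $\|\psi\|<1$. The product sums to zero over any one coordinate, so $\gamma_j\psi=0$ for every $j\in\Delta_\ell$. Let $Q_n$ have density $\prod_{t\in\Delta_n}(1+\psi^t)$ with respect to $Q$.

Let $f$ be a local function on $S$. Expand $Q_n(f)$ into the terms $Q\big(f\prod_{t\in J}\psi^t\big)$, $J\subseteq\Delta_n$. A term vanishes if two elements of $J$ are within distance $b+\ell$. For any other nonempty $J$, choose $t\in J$ and a site $j\in(t+\Delta_\ell)\setminus S$. Only the factor $\psi^t$ depends on $x(j)$, and $\gamma_j\psi^t=0$, so this term vanishes too. Thus $Q_n$ is a probability measure that agrees with $Q$ on $S$.

For each site $i$ and all large $n$, the conditional distribution at $i$ under $Q_n$ is proportional to
$$q^i(x)\prod_{t\in i+\Delta_b}\big(1+\psi^t(x)\big).$$
This defines a strictly positive, local, translation invariant specification $q'$. Any weak limit point $Q'$ of $(Q_n)$ is a Gibbs distribution of $q'$ and agrees with $Q$ on $S$.

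Finally, let $i$ and $j$ be opposite corners of $\Delta_b$, and consider the $q'$-odds of $x(i)=0$ against $x(i)=1$. Since $\|i-j\|=2b>r(q)$, the only factor that depends on $x(j)$ is the one with $t=0$. Take $x$ equal to the marker, with zeros on $\Delta_\ell$. This factor then contributes $1+\psi(x)\ne1$ to the odds, whereas it contributes $1$ after $x(j)$ is changed to $1$. Hence $j-i$ belongs to the basic neighborhood of $q'$ but not to that of $q$. □

## References

[1] ALLMAN, E.S., MATIAS, C. and RHODES, J.A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* **37** 3099–3132.

[2] BESAG, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. Ser. B* **36** 192–236.

[3] COMETS, F. and GIDAS, B. (1992). Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.* **2** 142–170.

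[4] CSISZÁR, I. and TALATA, ZS. (2006). Consistent estimation of the basic neighborhood of Markov random fields. *Ann. Statist.* **34** 123–145.

[5] VAN ENTER, A.C.D., FERNÁNDEZ, R. and SOKAL, A.D. (1993). Regularity properties and pathologies of position-space renormalization-group transformations. *J. Stat. Phys.* **72** 879–1167.

[6] GEORGII, H.O. (1988). *Gibbs Measures and Phase Transitions.* de Gruyter, Berlin.

[7] HEDLUND, G.A. (1969). Endomorphisms and automorphisms of the shift dynamical system. *Math. Systems Theory* **3** 320–375.

[8] HEIN, M., EISERT, J. and BRIEGEL, H.J. (2004). Multiparty entanglement in graph states. *Phys. Rev. A* **69** 062311.

[9] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[10] JI, C. and SEYMOUR, L. (1996). A consistent model selection procedure for Markov random fields based on penalized pseudolikelihood. *Ann. Appl. Probab.* **6** 423–443.

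[11] LEDRAPPIER, F. (1978). Un champ markovien peut être d'entropie nulle et mélangeant. *C. R. Acad. Sci. Paris Sér. A* **287** 561–563.

[12] LERASLE, M. and TAKAHASHI, D.Y. (2010). An oracle approach for interaction neighborhood estimation in random fields. arXiv:1010.4783.

[13] LÖCHERBACH, E. and ORLANDI, E. (2010). Neighborhood radius estimation in variable-neighborhood random fields. arXiv:1002.4850.

[14] MATÉRN, B. (1986). *Spatial Variation*, 2nd ed. Springer, Berlin.

[15] MOLNÁR, A., GARRE-RUBIO, J., PÉREZ-GARCÍA, D., SCHUCH, N. and CIRAC, J.I. (2018). Normal projected entangled pair states generating the same state. *New J. Phys.* **20** 113017.

[16] SHAPIRO, H.S. and SILVERMAN, R.A. (1960). Alias-free sampling of random noise. *J. Soc. Indust. Appl. Math.* **8** 225–248.

[17] SRIVASTAVA, R. and SENGUPTA, D. (2011). Effect of inter-sample spacing constraint on spectrum estimation with irregular sampling. *IEEE Trans. Inform. Theory* **57** 4709–4719.

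[18] TALATA, ZS. On estimation of basic neighborhood of Markov random fields. Presented in part at the IEEE International Symposium on Information Theory, Honolulu, 2014.
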